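# Orders of Failure of the Product Rule and the Fritz John Rule in Concave Set-Valued Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Teo and Yang proved a product rule for higher-order adjacent derivatives, and a Fritz John rule in which the objective and the constraint are differentiated separately, assuming that one of the two maps is locally Lipschitz. We determine what remains without this assumption for concave maps with nonempty values on a closed convex subset $E$ of a Banach space. If the affine hull of $E$ is closed and the maps are bounded below near one point, both rules hold at every order. If it is not closed, then at every point of $E$ the sets $P$ and $J$ of orders at which the two rules fail can be prescribed within $\{2,3,\dots\}$, subject only to three necessary conditions: $P$ is closed under multiples, $J$ is upward closed, and $J\subseteq P$. The examples are real-valued and have any prescribed modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\to0^+$. Order one can be included on a dense subset of $E$, but not in general at every point.

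**Keywords:** Higher-order adjacent derivative, concave set-valued map, product rule, Fritz John condition, affine hull.

## 1 Introduction

A multiplier rule is easiest to apply when the objective and the constraint can be differentiated one at a time. For set-valued maps this requires a product rule, because the two derivatives may be attained along different paths.

In Ref. 1, Aubin and Frankowska developed derivatives of every order from tangent sets to graphs. In Ref. 2, Corley proved first-order Fritz John conditions for set-valued maximization. In Ref. 3, Li, Teo and Yang obtained conditions of every order for concave problems. Their Theorem 6.1 uses the joint derivative of the objective and the constraint. Their Proposition 6.1 splits this derivative into a product when one map is locally Lipschitz, and their Theorem 6.2 is the resulting multiplier rule. Higher-order tangent sets were studied further by Penot (Ref. 4) and Gorokhovik (Ref. 5), and first-order product rules under calmness assumptions by Benko and Mehlitz (Ref. 6).

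In convex analysis, continuity assumptions can often be replaced by assumptions on domains, through the open mapping theorem of Ursescu and Robinson (Refs. 7-8). In Ref. 9, Attouch and Brezis proved the subdifferential sum rule under such an assumption. For two functions with the same domain, it says that the domain has a closed affine hull. In Ref. 10, Ernst and Théra showed that a qualification condition of this type is, in a suitable sense, also necessary for the sum rule. Theirs is the closest converse known to us. It concerns subdifferentials, which do not determine the higher-order behavior studied here (see Remark 5.1).

We ask how far Proposition 6.1 and Theorem 6.2 of Ref. 3 can be improved for concave maps with a common domain $E$. An adaptation of the Robinson–Ursescu argument removes the Lipschitz assumption when $E$ is finite-dimensional. It also removes it when $E$ and its affine hull are closed in a Banach space and the maps are bounded below near one point.

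Our main result, Theorem 5.1, treats every other closed convex subset of a Banach space. At each of its points, the theorem identifies all patterns of failure at orders $m\ge2$. For instance, concave functions that are Hölder continuous with every exponent below one can satisfy the product rule exactly at order one and at the prime orders. Such functions can also satisfy the multiplier rule up to any given order and violate it from the next order on.

Section 2 formulates the two rules and the restrictions on their orders of failure. Section 3 gives the positive results. Section 4 constructs coordinates and auxiliary functions on domains with nonclosed affine hull. Section 5 proves the classification.

## 2 The Optimization Problem and Preliminaries

Let $X,Y,Z$ be real normed spaces. Let $S\subseteq Y$ and $D\subseteq Z$ be pointed convex cones with nonempty interiors and nonnegative dual cones $S^+,D^+$. Let $E\subseteq X$ be convex, and let $F:E\to2^Y$ and $G:E\to2^Z$ have nonempty values. We always assume that $F$ is $S$-concave and $G$ is $D$-concave. This means that the sets
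$$H_F=\{(x,y)\mid x\in E,\ y\in F(x)-S\},\qquad H_G=\{(x,z)\mid x\in E,\ z\in G(x)-D\}$$
are convex. Then $H_{F,G}=\{(x,y,z)\mid (x,y)\in H_F,\ (x,z)\in H_G\}$ is also convex.

Consider the problem
$$\max_{x\in E}F(x)\quad\text{s.t.}\quad G(x)\cap D\ne\emptyset. \tag{1}$$
A feasible $x_0$ is a weak maximal solution at $y_0\in F(x_0)$ if $F(x)\cap(y_0+\operatorname{int}S)=\emptyset$ for every feasible $x$.

**Definition 2.1** (Ref. 1). A vector $a_m$ belongs to the adjacent set $T_H^{\flat(m)}(a_0,a_1,\dots,a_{m-1})$ if, for all small $h>0$, the set $H$ contains a point
$$a_0+ha_1+\dots+h^ma_m+o(h^m).$$
Being a lower limit of sets, an adjacent set is closed.

Fix $x_0\in E$, $y_0\in F(x_0)$, $z_0\in G(x_0)$ and directions $(u_i,v_i,w_i)\in X\times Y\times Z$, $1\le i<m$. The corresponding adjacent sets of $H_F$, $H_G$ and $H_{F,G}$ are the graphs of three set-valued maps, denoted by $\Delta_F$, $\Delta_G$ and $\Delta_{F,G}$. In the notation of Ref. 3, these are $D_S^{\flat(m)}F_E$, $D_D^{\flat(m)}G_E$ and $D_{S\times D}^{\flat(m)}(F_E,G_E)$.

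**Definition 2.2.** The *product rule* holds at order $m$ if, for all directions and all $x\in X$,
$$\Delta_{F,G}(x)=\Delta_F(x)\times\Delta_G(x). \tag{2}$$
Let $P(F,G)$ be the set of orders at which it fails.

The inclusion $\subseteq$ in (2) is automatic.

**Definition 2.3.** Let $x_0$ be a weak maximal solution of (1) at $y_0$, and let $z_0\in G(x_0)\cap D$. The *Fritz John rule* holds at order $m$ if, for each choice of directions in $X\times S\times D$, there is a nonzero $(\lambda,\mu)\in S^+\times D^+$ such that $\mu(z_0)=0$ and
$$\lambda(y)+\mu(z)\le0\quad\text{for all }x\in\operatorname{Dom}\Delta_{F,G},\ (y,z)\in\Delta_F(x)\times\Delta_G(x). \tag{3}$$
Let $J(F,G)$ be the set of orders at which it fails.

Theorem 6.1 of Ref. 3 states that such multipliers always exist if the product in (3) is replaced by $\Delta_{F,G}(x)$. Proposition 6.1 and Theorem 6.2 of Ref. 3 state that $P(F,G)=J(F,G)=\emptyset$ if $F$ or $G$ is locally Lipschitz at $x_0$.

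**Definition 2.4.** A pair $(M,N)$ of sets of positive integers is *admissible* if:

(i) $m\in M$ implies $jm\in M$ for every integer $j\ge1$;

(ii) $m\in N$ implies $m+1\in N$;

(iii) $N\subseteq M$.

**Proposition 2.1.** In the setting of Definition 2.3, the pair $(P(F,G),J(F,G))$ is admissible.

**Proof.** Substitute $h^j$ for $h$ in Definition 2.1. An adjacent set of order $m$ then equals the adjacent set of order $jm$ whose directions are $a_i$ in position $ji$ and zero elsewhere. This gives (i).

If $H$ is convex and $a_0\in H$, then $a_0+h(H-a_0)\subseteq H$ for $0<h\le1$. Therefore
$$T_H^{\flat(m)}(a_0,a_1,\dots,a_{m-1})\subseteq T_H^{\flat(m+1)}(a_0,0,a_1,\dots,a_{m-1}).$$
Apply this to $H_F$, $H_G$ and $H_{F,G}$. Multipliers of order $m+1$ for the shifted directions are then multipliers of order $m$ for the original ones. This gives (ii). Finally, (iii) follows from Theorem 6.1 of Ref. 3. $\square$

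An *$m$-path with coefficients $u_1,\dots,u_m$* is a family of points
$$x_h=x_0+hu_1+\dots+h^mu_m+o(h^m)\in E,$$
defined for small $h>0$. No continuity in $h$ is required.

For real-valued maps we take $S=D=\mathbb R_+$. Then $y\in\Delta_f(u_m)$ exactly when some $m$-path with these coefficients satisfies
$$f(x_h)\ge f(x_0)+hv_1+\dots+h^{m-1}v_{m-1}+h^my+o(h^m). \tag{4}$$

Throughout, $\omega:[0,\infty)\to[0,\infty)$ is nondecreasing, with
$$\omega(t)\to0\quad\text{and}\quad\omega(t)/t\to\infty\qquad(t\to0^+). \tag{5}$$
A map on $E$ is *$\omega$-continuous* if it has modulus of continuity $C_B\,\omega$ on each bounded $B\subseteq E$, for some constant $C_B$. The letter $C$ denotes constants that may change from line to line.

## 3 Domains with Closed Affine Hull

This section shows when concavity can replace Lipschitz continuity. Put $L=\operatorname{span}(E-E)$, so that $\operatorname{aff}E$ is closed exactly when $L$ is closed. We say that $F$ is *bounded below* on $W\subseteq E$ if some bounded set meets $F(x)-S$ for every $x\in W$, and similarly for $G$.

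The first proposition is the classical open mapping argument (compare Refs. 7-8).

**Proposition 3.1.** Let $X$ be a Banach space and let $E$ be closed. Let $W$ be the intersection of $E$ with a closed ball of positive radius centered in $E$, and put $K=W-W$.

(i) If $L$ is closed, then $K$ is a neighborhood of $0$ in $L$.

(ii) If $L$ is not closed, then for every $\varepsilon>0$ there is $\eta\in(\operatorname{cl}L)^*$ with $\|\eta\|=1$ and $|\eta|\le\varepsilon$ on $K$.

**Proof.** A contraction toward the center of the ball shows that every bounded $B\subseteq E$ satisfies
$$B-B\subseteq R_BK \tag{6}$$
for some $R_B>0$. Since $K$ is convex and symmetric, $L=\bigcup_{n\ge1}nK$.

Suppose that $\operatorname{cl}K$ contains the closed ball of radius $R$ about $0$ in $\operatorname{cl}L$. Let $w\in\operatorname{cl}L$ with $\|w\|\le R/2$. Choose successively $a_i,b_i\in W$ such that
$$\Big\|w-\sum_{i\le n}2^{-i}(a_i-b_i)\Big\|\le2^{-n-1}R.$$
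The sums $\sum2^{-i}a_i$ and $\sum2^{-i}b_i$ belong to $W$. Hence $w\in K$.

If $L$ is closed, Baire's theorem provides such a ball, and (i) follows. If $L$ is not closed, there can be no such ball. We may then separate from $\operatorname{cl}K$ a point of $\operatorname{cl}L$ of norm at most $\varepsilon$. By symmetry of $K$, this gives (ii). $\square$

**Proposition 3.2.** Let $F$ and $G$ be bounded below on a bounded set $W\subseteq E$. Suppose that $y\in\Delta_F(x)$ and $z\in\Delta_G(x)$ are attained along $m$-paths $x_h$ and $x'_h$ such that
$$x_h-x'_h\in\varepsilon_h(W-W),\qquad0\le\varepsilon_h=o(h^m).$$
Then $(y,z)\in\Delta_{F,G}(x)$.

**Proof.** Let $(x_h,y_h)\in H_F$ and $(x'_h,z_h)\in H_G$ have the required expansions. Choose $a_h,b_h\in W$ with $x_h+\varepsilon_ha_h=x'_h+\varepsilon_hb_h$. Choose bounded families $\bar y_h\in F(a_h)-S$ and $\bar z_h\in G(b_h)-D$. By convexity of $H_F$ and $H_G$,
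$$\frac{(x_h+\varepsilon_ha_h,\ y_h+\varepsilon_h\bar y_h,\ z_h+\varepsilon_h\bar z_h)}{1+\varepsilon_h}\in H_{F,G}.$$
This point differs from $(x_h,y_h,z_h)$ by $o(h^m)$. $\square$

**Theorem 3.1.** Suppose that one of the following conditions holds:

(i) $E$ is finite-dimensional;

(ii) $X$ is a Banach space, $E$ and $\operatorname{aff}E$ are closed, and $F$ and $G$ are bounded below on a neighborhood in $E$ of some point of $E$.

Then the product rule holds at every point and every order. The Fritz John rule holds at every weak maximal solution and every order.

**Proof.** In case (i), let $W\subseteq E$ be a simplex with the same affine hull as $E$. Taking convex combinations of values at the vertices shows that $F$ and $G$ are bounded below on $W$. In case (ii), take $W$ as in Proposition 3.1 inside the given neighborhood.

In both cases $W-W$ is a neighborhood of $0$ in $L$. Two $m$-paths with the same coefficients differ by an element of $L$ of norm $o(h^m)$. Thus Proposition 3.2 gives (2), and Proposition 2.1 gives the Fritz John rule. $\square$

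**Remark 3.1.** Example 6.2 of Ref. 3 asserts that (2) fails at order one for $F(x)=\sqrt x$ and $G(x)=\sqrt[3]x$ on $[0,\infty)$. This needs correction: the path $x_h=h^{3/2}$ shows that $\Delta_{F,G}(0)=\mathbb R^2$ at $x_0=0$.

Our assumption of a common domain does matter. For $\sqrt x$ on $[0,\infty)$ and $\sqrt{-x}$ on $(-\infty,0]$, the two sides of (2) at $x=0$ are $-\mathbb R_+^2$ and $\mathbb R^2$.

At order one and at a single point, the affine hull need not be closed.

**Example 3.1.** In $\ell^1\times\ell^1$, with the sum norm, consider the closed convex cone
$$E=\{(a,b)\mid |b_i|\le2^{-i}a_i\text{ for all }i\}.$$
Put $\nu(a,b)=\sum_i(|a_i|+2^i|b_i|)$. Every $(a,b)$ with finite $\nu(a,b)$ can be written as
$$(a^++c,\ b)-(a^-+c,\ 0),\qquad c_i=2^i|b_i|.$$
Both terms belong to $E$ and have norm at most $2\nu(a,b)$. Hence $L=\{\nu<\infty\}$, which is dense and not closed.

On $E$, norm convergence implies convergence for $\nu$, because $\sum_{i>I}2^i|b_i|\le\sum_{i>I}a_i$. Let $x_h,x'_h$ be $1$-paths at $x_0=0$ with the same coefficient. Applying this observation to $x_h/h$ and $x'_h/h$ gives $\nu(x_h-x'_h)=o(h)$. By Proposition 3.2, $1\notin P(F,G)$ whenever $F$ and $G$ are bounded below near $0$.

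## 4 Auxiliary Functions on Domains with Nonclosed Affine Hull

In this section, $X$ is a Banach space, $E$ is closed and $L$ is not closed. We first find functionals that vary little on bounded parts of $E$ but are steep in certain feasible directions.

**Proposition 4.1.** There are $\eta_i\in X^*$, $d_i\in L$ and numbers $A_i\ge1$, $\delta_i>0$, for $i\ge1$, with the following properties.

(i) $\eta_i(d_i)=1$, $\eta_i(d_j)=0$ for $j\ne i$, $\|d_i\|\le1/i$ and $\|\eta_i\|\le A_i$.

(ii) $|\eta_i|\le C_B\delta_i$ on $B-B$, for every bounded $B\subseteq E$.

(iii) $\delta_i\le(2A_i)^{-i}$, and $\min\{A_it,\delta_i\}\le2^{-i}\omega(t)$ for all $t\ge0$.

(iv) The following set is dense in $E$:
$$E_*=\{p\in E\mid\text{for every }i\text{ there is }\tau>0\text{ with }p\pm\tau d_i\in E\}.$$

**Proof.** Take $W$ and $K$ as in Proposition 3.1. We work in $\operatorname{cl}L$ and extend the functionals to $X$ by the Hahn–Banach theorem at the end.

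Suppose that the terms with indices $j<i$ have been chosen. Let $U=\sum_{j<i}\eta_j(\cdot)d_j$, which is a projection. Put $\kappa=2i(1+\|U\|)$ and $A_i=2\kappa$. By (5), there is $t_*>0$ with $A_it\le2^{-i}\omega(t)$ on $[0,t_*]$. Since $\omega$ is nondecreasing,
$$\delta_i=\min\{A_it_*,(2A_i)^{-i}\}$$
satisfies (iii).

Take $\eta$ from Proposition 3.1(ii). Each $d_j$ lies in a multiple of $K$, so $\|\eta U\|=O(\varepsilon)$. For small $\varepsilon$, the functional $\eta_i=\kappa\eta(I-U)$ therefore satisfies
$$\kappa/2<\|\eta_i\|\le A_i,\qquad|\eta_i|\le\delta_i\text{ on }K.$$
Choose $w\in L$ with $\|w\|\le1$ and $\eta_i(w)>\kappa/2$, and put $d_i=(I-U)w/\eta_i(w)$. This gives (i), and (6) gives (ii).

Each $d_i$ is a multiple of $a_i-b_i$ for some $a_i,b_i\in W$. Let $a=\sum_i2^{-i-1}(a_i+b_i)$. All the points $a\pm2^{-i-1}(a_i-b_i)$ lie in $W$, so $a\in E_*$. Then $(1-\tau)x+\tau a\in E_*$ for all $x\in E$ and $0<\tau\le1$. This proves (iv). $\square$

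Now fix any $x_0\in E$ and translate it to $0$. Fix an integer $m\ge1$. Since $E$ is infinite-dimensional and $E_*$ is dense in it, there are linearly independent points
$$p_1,p_2,q_1,\dots,q_{m-1}\in E_*.$$
Let $t,s,r_1,\dots,r_{m-1}\in X^*$ be biorthogonal to these points, and put
$$T_ix=\eta_i\Big(x-t(x)p_1-s(x)p_2-\sum_jr_j(x)q_j\Big).$$
Since $0\in E$, Proposition 4.1 gives
$$\|T_i\|\le CA_i,\qquad|T_i|\le C_B\delta_i\text{ on every bounded }B\subseteq E. \tag{7}$$

Set $\alpha(x)=(T_{2i-1}x)_{i\ge1}$ and $\beta(x)=(T_{2i}x)_{i\ge1}$. We obtain a linear map
$$\Xi=(t,s,\alpha,r,\beta):L\to\mathbb R^2\times\ell^1\times\mathbb R^{m-1}\times\ell^1.$$
By (7) and Proposition 4.1(iii), $\Xi$ is $\omega$-continuous on $E$. The components $\alpha$ and $\beta$ vanish at $p_1,p_2$ and every $q_j$. With $e_i$ denoting the unit vectors of $\ell^1$, Proposition 4.1(i) and $\sum\delta_i<\infty$ give
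$$\Xi(d_{2i-1})=(0,0,e_i,0,0)+O(1/i),\qquad\Xi(d_{2i})=(0,0,0,0,e_i)+O(1/i). \tag{8}$$
For a function $\varphi$ of these coordinates, we abbreviate $\varphi(\Xi x)$ to $\varphi(x)$.

Although $\alpha$ is not Lipschitz, it preserves expansions with the loss of one order.

**Proposition 4.2.** For every $n$-path $x_h$, there are $\alpha^1,\dots,\alpha^{n-1}\in c_0$ such that
$$\Big\|\alpha(x_h)-\sum_{l=1}^{n-1}h^l\alpha^l\Big\|_\infty=o(h^{n-1}).$$

**Proof.** Let $u_1,\dots,u_n$ be the coefficients of the path, and put $h_i=\delta_i^{1/n}$. By Proposition 4.1(iii), $A_ih_i\to0$.

For large $i$, (7) bounds the polynomial $\sum_{l\le n}h^lT_iu_l$ by $CA_ih_i^n$ on $[0,h_i]$. Equivalence of norms on polynomials of degree at most $n$ yields
$$|T_iu_l|\le CA_ih_i^{n-l}. \tag{9}$$
Thus $\alpha^l=(T_{2i-1}u_l)_i$ belongs to $c_0$ for $l<n$.

Put $R_i(h)=T_i(x_h-\sum_{l<n}h^lu_l)$. For all $i$ we have $|R_i(h)|\le CA_ih^n$. For large $i$ and $h\ge h_i$, (7) and (9) also give $|R_i(h)|\le CA_ih_ih^{n-1}$. Consequently, $|R_i(h)|/h^{n-1}$ tends to zero for each fixed $i$, and is at most $CA_ih_i$ for large $i$, uniformly in small $h$. Its supremum over $i$ therefore tends to zero. $\square$

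We next construct two pairs of functions. The functions of the first pair differ only near a moving target, which a path can follow only at selected orders.

**Proposition 4.3.** Let $M\subseteq\{2,3,\dots\}$ be closed under multiples. There are nonpositive concave functions $\varphi_\pm(t,s,\alpha)$ on $\mathbb R^2\times\ell^1$, Lipschitz on bounded sets and zero at the origin, with the following properties.

(i) If $n\notin M$, then $\varphi_+(x_h)-\varphi_-(x_h)=o(h^n)$ along every $n$-path.

(ii) If $k\in M$, there are $u\in X$, numbers $c,\theta>0$ and $k$-paths $x_h^\pm=hu+o(h^k)$ such that
$$\varphi_\pm(x_h^\pm)=-ch^2+o(h^k),\qquad(r,\beta)(x_h^\pm)=o(h^k). \tag{10}$$
However, every $k$-path $x_h=hu+o(h^k)$ satisfies
$$\varphi_+(x_h)+\varphi_-(x_h)\le-2ch^2-2\theta h^k+o(h^k). \tag{11}$$

**Proof.** *Construction.* For $k\in M$, choose a smooth function $\theta_k$ that is positive on $I_k=(1/(k+1),1/k)$, is zero elsewhere, and satisfies $\|\theta_k\|_{C^k}\le2^{-k}$. The sum $\Theta=\sum_{k\in M}\theta_k$ is smooth and vanishes to infinite order at each of its zeros.

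Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ for $t\le1/2$ and to $0$ for $t\ge1$. Put
$$\rho(t,s)=\zeta(t)\sum_{k\in M}t^k\theta_k(s/t)\quad(t>0),\qquad\rho(t,s)=0\quad(t\le0).$$

Choose $\tau_i>0$ with $p_1\pm\tau_id_{2i-1}\in E$. Let $t_0=1$ and $t_i=\min\{t_{i-1}/2,\tau_{i+1}/30\}$. For $i\ge1$, choose smooth functions $\chi_i:\mathbb R\to[0,1]$ such that:

- $\chi_i=1$ on $[t_i,t_{i-1}]$;
- $\chi_i=0$ outside $(t_i/2,2t_{i-1})$;
- $|t\chi_i'|+|t^2\chi_i''|\le C$, uniformly in $i$.

At most three of the numbers $\chi_i(t)$ are nonzero, and their indices tend to infinity as $t\to0^+$. Put $b=(b_i)_i$, where $b_i(t,s)=\rho(t,s)\chi_i(t)$. Then $\|b\|_\infty=\rho$.

The functions $\rho$ and $b_i$ are supported in $0\le s\le t\le1$. For $t>0$, their derivatives of order $l\le2$ are bounded by $Ct^{2-l}$, uniformly in $i$. Hence their gradients are uniformly bounded and uniformly Lipschitz on $\mathbb R^2$. Define
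$$\varphi_\pm=-\Lambda(t^2+s^2)-\max\big\{\|\alpha-(4\pm1)b\|_\infty,\ 2\|\alpha-4b\|_\infty-2\rho\big\}.$$
The maximum is a supremum of functions, each of which is a linear function of $\alpha$ plus a function of $(t,s)$ with uniformly Lipschitz gradient. For large $\Lambda$, adding $\Lambda(t^2+s^2)$ makes all of them convex. Thus $\varphi_\pm$ are concave. They are also nonpositive, zero at the origin and Lipschitz on bounded sets.

The triangle inequality gives
$$|\varphi_+-\varphi_-|\le2\rho,\qquad\varphi_+=\varphi_-\ \text{ if }\ \|\alpha-4b\|_\infty\ge3\rho, \tag{12}$$
and
$$\varphi_++\varphi_-\le-2\Lambda(t^2+s^2)-2\rho. \tag{13}$$

*Proof of (i).* Write $t(h),s(h),\rho(h)$ for the values along the path. If $t(h)=O(h^n)$, or if $t(h)$ is eventually negative, then $\rho(h)=o(h^n)$ and (12) applies. Otherwise
$$t(h)=ah^j+O(h^{j+1}),\qquad a>0,\quad1\le j<n.$$
If $|s(h)/t(h)|\to\infty$, then $\rho(h)=0$ eventually. In the remaining case, $s(h)/t(h)=\sigma+O(h)$ for some $\sigma$. If $\Theta(\sigma)=0$, then $\rho(h)\le\Theta(s(h)/t(h))=o(h^n)$.

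We may therefore assume that $\sigma\in I_k$ with $k\in M$. Then $\rho(h)/h^{jk}$ has a positive limit. Since $jk\in M$, we have $jk\ne n$. If $jk>n$, (12) again suffices.

Suppose that $jk<n$. By Proposition 4.2, either $\alpha(x_h)/\rho(h)$ converges in $c_0$, or its supremum norm tends to infinity. In the first case, choose $i(h)\to\infty$ with $\chi_{i(h)}(t(h))=1$. The $i(h)$-th coordinate of $(\alpha-4b)/\rho$ then tends to $-4$. In both cases $\|\alpha-4b\|_\infty\ge3\rho$ eventually, so $\varphi_+(x_h)=\varphi_-(x_h)$ by (12).

*Proof of (ii).* Take $\sigma\in I_k$, and put $u=p_1+\sigma p_2$, $\theta=\theta_k(\sigma)$ and $c=\Lambda(1+\sigma^2)$. Define
$$x_h^\pm=h\Big(p_1+(4\pm1)\theta h^{k-1}\sum_i\chi_i(h)d_{2i-1}\Big)+h\sigma p_2.$$
For small $h$, each nonzero term of the sum has $i\ge2$ and $h\le2t_{i-1}\le\tau_i/15$. Thus the coefficient of $d_{2i-1}$ in the parentheses is at most $\tau_i/3$. There are at most three such terms, so the point in parentheses belongs to $E$. Since $0,p_2\in E$, it follows that $x_h^\pm\in E$ for small $h$.

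Since $d_i\to0$, we have $x_h^\pm=hu+o(h^k)$. By (8),
$$\Xi(x_h^\pm)=\big(h,\ \sigma h,\ (4\pm1)b(h,\sigma h),\ 0,\ 0\big)+o(h^k).$$
The maximum defining $\varphi_\pm$ vanishes at $\alpha=(4\pm1)b$, which proves (10). Finally, every $k$-path $x_h=hu+o(h^k)$ has $(t,s)(x_h)=(h,\sigma h)+o(h^k)$. Hence (13) gives (11). $\square$

The second pair will control the Fritz John rule.

**Proposition 4.4.** There are Lipschitz concave functions $\psi_\pm(r,\beta)$ on $\mathbb R^{m-1}\times\ell^1$, zero at the origin and satisfying $\psi_++\psi_-\le0$, with the following properties.

(i) If $n<m$ and $x_h,x'_h$ are $n$-paths with the same coefficients, then
$$(\psi_+-\psi_-)(x_h)-(\psi_+-\psi_-)(x'_h)=o(h^n). \tag{14}$$

(ii) For every fixed $y\in\mathbb R$ and $i\ge1$,
$$\psi_\pm\big((h,h^2,\dots,h^{m-1}),\ yh^me_i\big)=\pm yh^m+o(h^m).$$

**Proof.** If $m=1$, take $\psi_\pm=\pm\sum_i\beta_i$. If $m\ge2$, put
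$$\sigma_i(r)=2^{-i}\min\{r_1-ir_2,\ \dots,\ r_{m-2}-ir_{m-1},\ r_{m-1}\},$$
which means $2^{-i}r_1$ when $m=2$. Define
$$\psi_\pm(r,\beta)=\sum_{i\ge1}\min\{\pm\beta_i,\ \sigma_i(r)-|\beta_i|\}.$$
Each $\sigma_i$ is concave and has Lipschitz constant at most $(i+1)2^{-i}$. Thus $\psi_\pm$ are concave and Lipschitz. They vanish at the origin, and their sum is nonpositive term by term.

*Proof of (i).* The $i$-th terms of $\psi_+$ and $\psi_-$ agree if $\sigma_i\le0$. If $\sigma_i>0$, both lie in $[-|\beta_i|,\sigma_i-|\beta_i|]$. In either case they differ by at most $\max\{\sigma_i,0\}$. Moreover, $\sigma_i(r)>0$ implies
$$r_j>ir_{j+1}>0\quad(1\le j\le m-2),\qquad\sigma_i(r)\le2^{-i}\min_jr_j. \tag{15}$$

We claim that, along any $n$-path,
$$\max\{\sigma_i(r(x_h)),0\}\le C2^{-i}h^n \tag{16}$$
for all large $i$ and small $h$. If some $r_j(x_h)$ is $O(h^n)$, this follows from (15). Otherwise, each of these $m-1$ functions has an exact vanishing order in $\{1,\dots,n-1\}$. Since $n<m$, their orders cannot be strictly increasing. Hence some ratio $r_j(x_h)/r_{j+1}(x_h)$ is bounded, and (15) forces $\sigma_i\le0$ for large $i$. This proves (16).

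For large $I$, the terms with $i\ge I$ therefore contribute at most $C2^{-I}h^n$ in absolute value to (14). The finitely many other terms are Lipschitz functions on $X$, so they contribute $o(h^n)$. Letting $I\to\infty$ proves (i).

*Proof of (ii).* Put $r=(h,\dots,h^{m-1})$. For small $h$,
$$\sigma_i(r)=2^{-i}h^{m-1}\ge2|y|h^m,$$
so the $i$-th term equals $\pm yh^m$. A term with index $l\ne i$ equals $\min\{0,\sigma_l(r)\}$ and vanishes if $l\le1/h$. The remaining terms have total size at most $\sum_{l>1/h}(l+1)2^{-l}=o(h^m)$. $\square$

## 5 Problems with Prescribed Orders of Failure

We now show that the restrictions in Proposition 2.1 are the only ones.

**Theorem 5.1.** Let $E$ be a closed convex subset of a Banach space, and suppose that $\operatorname{aff}E$ is not closed. Let $\omega$ be nondecreasing and satisfy (5). There is a dense subset $E_*$ of $E$ with the following property.

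Let $(M,N)$ be admissible and let $x_0\in E$. If $1\in M$, assume also that $x_0\in E_*$. Then there are concave $\omega$-continuous functions $f,g:E\to\mathbb R$ such that $f(x_0)=g(x_0)=0$, the point $x_0$ maximizes $f$ on $\{x\in E\mid g(x)\ge0\}$, and at $x_0$
$$P(f,g)=M,\qquad J(f,g)=N.$$
If $N\ne\emptyset$, the problem also satisfies Slater's condition.

**Proof.** Take $E_*$ from Proposition 4.1, and translate $x_0$ to $0$.

If $N\ne\emptyset$, construct the coordinates of Section 4 with $m=\min N$, and take $\psi_\pm$ from Proposition 4.4. If $N=\emptyset$, construct them with $m=1$ and put $\psi_\pm=0$.

If $1\notin M$, take $\varphi_\pm$ from Proposition 4.3. If $1\in M$, put
$$\varphi_\pm=-\Big|\sum_i\alpha_i\mp t\Big|.$$

Define
$$f=\varphi_++\psi_+,\qquad g=\varphi_-+\psi_-.$$
As functions of the coordinates, both are concave and Lipschitz on bounded sets. Hence they are concave and $\omega$-continuous on $E$. They vanish at $0$ and satisfy $f+g\le0$, so $0$ maximizes $f$ subject to $g\ge0$.

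*Step 1: the Fritz John rule holds at every $n\notin N$.* Put $R=(\psi_+-\psi_-)/2$. Since $\varphi_\pm\le0$ and $\psi_++\psi_-\le0$, we have $f\le R$ and $g\le-R$.

Let $y\in\Delta_f(x)$ and $z\in\Delta_g(x)$ be attained along $n$-paths $x_h$ and $x'_h$, for directions with $v_i,w_i\ge0$. Relation (14) holds, trivially so if $N=\emptyset$. Together with (4), it gives
$$h^n(y+z)\le R(x_h)-R(x'_h)+o(h^n)=o(h^n).$$
Thus $\lambda=\mu=1$ are multipliers.

*Step 2: the Fritz John rule fails on $N$.* Suppose that $N\ne\emptyset$. Fix $y\in\mathbb R$ and $i\ge1$, and put
$$x_h=\sum_{j=1}^{m-1}h^jq_j+yh^md_{2i}.$$
If $m\ge2$, then $q_1+yh^{m-1}d_{2i}\in E$ for small $h$, and so $x_h\in E$ by convexity. If $m=1$, then $1\in M$ and $0\in E_*$, which gives the same conclusion.

By (8) and Proposition 4.4(ii),
$$f(x_h)\ge(y-C|y|/i)h^m+o(h^m),\qquad g(x_h)\ge(-y-C|y|/i)h^m+o(h^m), \tag{17}$$
where $C$ does not depend on $i$. For the directions $(q_j,0,0)$, the graph of $\Delta_{f,g}$ therefore contains
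$$(yd_{2i},\ y-C|y|/i,\ -y-C|y|/i).$$
This graph is closed. Letting $i\to\infty$, we obtain $(y,-y)\in\Delta_{f,g}(0)$ for every real $y$. Hence
$$0\in\operatorname{Dom}\Delta_{f,g},\qquad\Delta_f(0)=\Delta_g(0)=\mathbb R,$$
and no nonzero pair of multipliers satisfies (3).

By Step 1 and Proposition 2.1, $J(f,g)=N$. Slater's condition follows from (17) with $y=-1$ and $i$ large.

*Step 3: the product rule holds at every $n\notin M$.* If there is such an $n$, then $1\notin M$ and $n\notin N$. Let $x_h,x'_h$ be $n$-paths attaining $y\in\Delta_f(x)$ and $z\in\Delta_g(x)$, for arbitrary directions. Proposition 4.3(i) and (14) give
$$f(x_h)-f(x'_h)=g(x_h)-g(x'_h)+o(h^n).$$
Let $x''_h$ be $x_h$ if $f(x_h)\ge f(x'_h)$, and $x'_h$ otherwise. This is an $n$-path with the same coefficients, and
$$f(x''_h)\ge f(x_h),\qquad g(x''_h)\ge g(x'_h)+o(h^n).$$
Thus $(y,z)\in\Delta_{f,g}(x)$.

*Step 4: the product rule fails on $M$.* First suppose that $1\notin M$, and let $k\in M$. By (10) and the Lipschitz continuity of $\psi_\pm$,
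$$f(x_h^+)=-ch^2+o(h^k),\qquad g(x_h^-)=-ch^2+o(h^k).$$
Thus each function separately attains the polynomial $-ch^2$, in the sense of (4), along a path $hu+o(h^k)$. By (11) and $\psi_++\psi_-\le0$, no such path does this for both functions. Hence $k\in P(f,g)$.

Now suppose that $1\in M$, so that $0\in E_*$. For fixed $i$ and small $h$, the points $x_h^\pm=h(p_1\pm d_{2i-1})$ belong to $E$. By (8),
$$f(x_h^+)\ge-Ch/i,\qquad g(x_h^-)\ge-Ch/i.$$
Closedness of the adjacent sets gives $0\in\Delta_f(p_1)$ and $0\in\Delta_g(p_1)$ at order one. On the other hand, $f+g\le-2|t|$ and $t(p_1)=1$, so $(0,0)\notin\Delta_{f,g}(p_1)$. Hence $1\in P(f,g)$. By Proposition 2.1, both $P(f,g)$ and $M$ consist of all positive integers. $\square$

Example 3.1 shows that the restriction on $x_0$ when $1\in M$ cannot be omitted. From order two on, a single point and a single order suffice to characterize the domain.

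**Corollary 5.1.** Let $E$ be a closed convex subset of a Banach space. Fix $x_0\in E$, an integer $m\ge2$ and a nondecreasing $\omega$ satisfying (5). The following statements are equivalent.

(i) The affine hull of $E$ is closed.

(ii) The product rule of order $m$ holds at $x_0$ for all concave $\omega$-continuous $f,g:E\to\mathbb R$.

(iii) The Fritz John rule of order $m$ holds at $x_0$ for all such $f,g$ for which $x_0$ solves (1).

**Proof.** Theorem 3.1 shows that (i) implies (ii) and (iii). If (i) fails, apply Theorem 5.1 with $M=N=\{m,m+1,\dots\}$. $\square$

**Example 5.1.** Let $X=L^2[0,1]$. The cone $\{x\ge0\}$ has empty interior, but it spans $X$. On this domain, both rules hold at every order for all continuous concave functions.

The box $\{0\le x\le1\}$ has affine hull $L^\infty[0,1]$, which is not closed in $X$. Take $\omega(t)=t\log(1/t)$ near $0$, so that $\omega$-continuous functions are Hölder continuous on bounded sets with every exponent below one. At each point of the box, Theorem 5.1 provides the following two kinds of problems.

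- If $M$ is the set of composite numbers and $N=\emptyset$, the product rule holds exactly at order one and at the prime orders.
- If $M=N=\{m,m+1,\dots\}$ with $m\ge2$, Slater's condition holds, and both rules hold exactly at the orders below $m$.

**Remark 5.1.** The subdifferential sum rule at $x_0$ does not control the higher-order product rule. When $1\notin M$ and $N=\emptyset$, our functions are nonpositive and satisfy $|f-g|\le2\rho=O(\|x\|^2)$. The functions $f$, $g$ and $(f+g)/2$ therefore have the same directional derivatives along $E$ at $0$, and the same nonempty superdifferential there. Hence
$$\partial(f+g)(0)=\partial f(0)+\partial g(0),$$
although the product rule fails at every order in $M$.
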